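\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\es}{\eta_\star}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wid}{width}

\title{The Limits of Robustness of BranchHull on Gaussian Subspaces:\\ Sharp Noise Exponents and Tolerance to Sign Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BranchHull is a convex program that recovers two vectors with known signs from their entrywise product in $\R^L$. For Gaussian subspaces of dimensions $K$ and $N$, its error under multiplicative noise of size $\eps$ was known to be $O(\sqrt\eps)$ given enough measurements, and was suspected to be linear in $\eps$. Write $n=K+N-2$ and $L=(2+\delta)n$. For comparable $K$ and $N$, $|\delta|\le1$ and $\eps\le1/2$, we prove that with high probability the worst-case error has order
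\[
\max(-\delta,0)+\eps\,\max(|\delta|,\eps^{3/5})^{-2/3},
\]
provided $\max(|\delta|,\eps^{3/5})\ge n^{-1/2}\log^2n$. Thus the error is linear in $\eps$ for each fixed $\delta>0$, but at the recovery threshold the optimal dimension-free exponent is $3/5$. For small independent uniform noise it is $2/3$. We also analyze the Robust BranchHull program, proposed for noise that changes signs. When $K$ and $N$ are comparable and $L$ is a large constant multiple of $n$, its threshold for exact recovery under random sign errors in the measurements has order $\sqrt L$. One well-placed sign error prevents exact recovery for every value of the penalty parameter.
\end{abstract}

\section{Introduction}

Self-calibration, blind demodulation and blind deconvolution all ask for two vectors given their entrywise product. Suppose that the vectors are real, lie in known subspaces of $\R^L$ of dimensions $K$ and $N$, and have known signs. Each measurement then confines a pair of entries to one branch of a hyperbola. Aghasi, Ahmed, Hand and Joshi \cite{BH} replaced each branch by its convex hull and minimized the Euclidean norm of the coefficients. They called this program BranchHull. For Gaussian subspaces they proved exact recovery with slightly more than $2(K+N)$ noiseless measurements. For $L\ge C(K+N)$ they bounded the relative error by $4\sqrt\eps$ under multiplicative noise of size $\eps$.

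Two questions about robustness were left in \cite{BH}. The first is whether $\sqrt\eps$ can be replaced by $\eps$, as their simulations suggested. The second is whether a variant with slack variables tolerates noise that changes the signs of measurements. The sequel on sparse vectors \cite{L1BH} again has an error bound of order $\sqrt\eps$, and again leaves the variant with slack variables unanalyzed.

We give matching upper and lower bounds for both questions when $K$ and $N$ are comparable. The square root can be improved all the way down to the recovery threshold, but only to $\eps^{3/5}$. At a large fixed oversampling ratio, the variant with slack variables corrects only a vanishing fraction of sign errors exactly.

\subsection{Problem Formulation}

Let $B\in\R^{L\times K}$ and $C\in\R^{L\times N}$ have independent standard Gaussian entries, with rows $b_\ell$ and $c_\ell$. Fix unit vectors $h^\natural\in\R^K$ and $m^\natural\in\R^N$; other nonzero signals reduce to this case by scaling. Besides $B$ and $C$, the data are
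\[
y_\ell=(b_\ell\cdot h^\natural)(c_\ell\cdot m^\natural)(1+\xi_\ell),\qquad s_\ell=\sign(b_\ell\cdot h^\natural),\qquad \ell\in[L].
\]
BranchHull is the program
\begin{equation}\tag{BH}\label{bh}
\min_{h,m}\ |h|^2+|m|^2\quad\text{subject to}\quad \sign(y_\ell)(b_\ell\cdot h)(c_\ell\cdot m)\ge|y_\ell|,\quad s_\ell\, b_\ell\cdot h\ge0,\quad \ell\in[L].
\end{equation}
Let $\err(\xi)$ be the Euclidean distance from its minimizer to $(h^\natural,m^\natural)$. Robust BranchHull, with penalty $\Lambda>0$, is
\begin{equation}\tag{RBH}\label{rbh}
\min_{h,m,e}\ |h|^2+|m|^2+\Lambda\sum_\ell|e_\ell|\quad\text{subject to}\quad \sign(y_\ell)(b_\ell\cdot h)(c_\ell\cdot m+e_\ell)\ge|y_\ell|,\quad s_\ell\, b_\ell\cdot h\ge0.
\end{equation}
Throughout,
\[
k_1=K-1,\quad k_2=N-1,\quad n=k_1+k_2,\quad \delta=L/n-2,\quad \delta_-=\max(-\delta,0).
\]
The dimensions are \emph{comparable} if $\min(k_1,k_2)\ge\vartheta n$ for a fixed $\vartheta>0$. Under this assumption constants may depend on $\vartheta$. \emph{With high probability} (w.h.p.) means with probability tending to one as $n\to\infty$. The parameters $\delta$ and $\eps$ may vary with $n$.

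\subsection{Main Results}

The first theorem confirms the suspicion of \cite{BH} at every fixed oversampling ratio above two.

\begin{theorem}[Above the Threshold]\label{thm:lin}
Let $K,N\ge1$ and $\delta\ge n^{-1/2}\log n$. With high probability, every $\xi$ with $\|\xi\|_\infty\le1/2$ satisfies $\err(\xi)\le C\|\xi\|_\infty/\min(\delta,1)$, where $C$ is an absolute constant.
\end{theorem}

Our main result gives the true order of the error on both sides of the threshold.

\begin{theorem}[Worst-Case Noise]\label{thm:worst}
Let the dimensions be comparable and $|\delta|\le1$. With high probability, for all $\eps\in[0,1/2]$ such that $\max(|\delta|,\eps^{3/5})\ge n^{-1/2}\log^2n$,
\[
\sup_{\|\xi\|_\infty\le\eps}\err(\xi)\ \asymp\ \delta_-+\frac{\eps}{\max(|\delta|,\eps^{3/5})^{2/3}} .
\]
\end{theorem}

In this range the worst-case error has order $\eps\delta^{-2/3}$ if $\delta\ge\eps^{3/5}$, order $\eps^{3/5}$ if $|\delta|\le\eps^{3/5}$, and order $|\delta|$ if $\delta\le-\eps^{3/5}$. So for comparable dimensions the bound $\err(\xi)\le C\|\xi\|_\infty^{3/5}$ holds w.h.p.\ whenever $L\ge2n+\sqrt n\log^2n$ and $\|\xi\|_\infty\le1/2$. No larger exponent is possible with one constant for all such $L$ and $n$.

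The noise in the lower bound depends on $B$ and $C$. The independent noise used in the simulations of \cite{BH} obeys a different law, which is also not linear at the threshold.

\begin{theorem}[Random Noise]\label{thm:rand}
Let the dimensions be comparable, and let the $\xi_\ell$ be i.i.d.\ uniform on $[-\eps,\eps]$, independent of $B$ and $C$, with $\eps>0$. There is a constant $c>0$ such that, if $n^{-1/2}\log^2n\le\max(|\delta|,\eps^{2/3})\le c$, then with high probability
\[
\err(\xi)\ \asymp\ \delta_-+\frac{\eps}{\max(|\delta|,\eps^{2/3})^{1/2}} .
\]
\end{theorem}

The last theorem concerns measurements whose signs are reversed.

\begin{theorem}[Sign Errors]\label{thm:rbh}
There are absolute constants $C_0,C_1$ with the following property. Let the dimensions be comparable and $C_1n\le L=O(n)$. Let $\xi_\ell=-2$ on a set $\mathcal O\subset[L]$ and $\xi_\ell=0$ elsewhere, and let $(h,m)$ be the output of \eqref{rbh}.
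\begin{enumerate}
\item[(a)] If $\mathcal O$ is independent of $(B,C)$, $|\mathcal O|=o(\sqrt L)$ and $\Lambda=C_0/L$, then $hm^\top=h^\natural m^{\natural\top}$ w.h.p.
\item[(b)] Suppose that $\mathcal O$ is independent of $(B,C)$ and $|\mathcal O|/\sqrt L\to\infty$, or that $\mathcal O$ consists of the single index maximizing $|c_\ell\cdot m^\natural|/|b_\ell\cdot h^\natural|$. Then w.h.p.\ there is no $\Lambda>0$ for which $hm^\top$ is a positive multiple of $h^\natural m^{\natural\top}$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

Here is the informal reason for the exponent $3/5$. At the threshold, half of the constraints carry dual weight and the other half have slack along a critical direction. A fraction $d$ of the constraints have both weight and slack below $d$. Moving weights of size $d$ among them costs $d^3$ and displaces the dual vector by $d$. Dual vectors with defect $\eta$ therefore form a set of diameter $\eta^{1/3}$. Noise aligned with this diameter gains $\eps\eta^{1/3}$, whereas the defect costs $\eta^2$. These balance at $\eta=\eps^{3/5}$. Independent noise gains only $\eps\eta^{1/2}$, which gives $\eps^{2/3}$. Theorem~\ref{thm:rbh} has a different cause: the slack is attached to one factor only, so the gradients contributed by wrong measurements have heavy tails.

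The closest earlier results are the square-root bounds of \cite{BH,L1BH}. Bahmani \cite{Bah} obtained an error linear in additive noise for bilinear regression, using a different convex program that requires an anchor vector. For linear inverse problems, the divergence of the sensitivity to random noise at a phase transition was studied by Donoho, Maleki and Montanari \cite{DMM}. Oymak, Thrampoulidis and Hassibi \cite{OTH} gave bounds for both independent and adversarial noise. The factor $\delta^{-1/2}$ in Theorem~\ref{thm:rand} and the factor $\delta^{-1}$ in Theorem~\ref{thm:lin} are analogues of those results. Fractional exponents for random noise at the threshold of sparse recovery were derived by methods of statistical physics in \cite{RMS}.

Our proofs use Wendel's theorem \cite{Wen}, as \cite{BH} does, and Gordon's comparison inequality \cite{Gor}. A version of the latter for several independent matrices appears in \cite{Akh}. Identifying an optimal basis by flipping signs is a device from the average-case analysis of linear programs \cite{MS}. The idea of conditioning on a distinguished point by a Kac--Rice computation, and then applying a Gaussian comparison near it, was used by Celentano, Fan and Mei \cite{CFM}.

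We do not determine the constants in Theorems~\ref{thm:worst} and \ref{thm:rand}, or the corresponding laws for very unequal $K$ and $N$. Our failure probabilities are $o(1)$, whereas those in \cite{BH} are exponentially small for large $L/n$. Theorem~\ref{thm:rbh} concerns exact recovery and does not exclude approximate recovery by \eqref{rbh}.

\subsection{Organization of the paper}

Section~\ref{sec:not} fixes notation. Sections~\ref{sec:lin}--\ref{sec:rbh} prove the four theorems in order. The central estimate is Lemma~\ref{lem:cube}.

\subsection{Notation}\label{sec:not}

By rotation invariance we take $h^\natural$ and $m^\natural$ to be first coordinate vectors. If $L<3n$, we generate further independent rows up to index $3n$; these are used only in the proofs. Write
\[
\sign(b_{\ell1})b_\ell=(w_\ell,p_\ell),\qquad \sign(c_{\ell1})c_\ell=(x_\ell,q_\ell),\qquad a_\ell=\Big(\frac{p_\ell}{w_\ell},\frac{q_\ell}{x_\ell}\Big)\in\R^n,\qquad R_\ell=\sqrt{w_\ell^2+x_\ell^2}.
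\]
The $w_\ell,x_\ell$ are independent half-normal variables. The matrices $P,Q$ with rows $p_\ell,q_\ell$ are standard Gaussian and independent of them.

The Euclidean norm is $|\cdot|$. Operations on vectors indexed by rows are entrywise, and
\[
\av f=\frac1n\sum_\ell f_\ell,\qquad \|f\|_j=\av{|f|^j}^{1/j}.
\]
The \emph{normal} and \emph{tangential} components of a pair $Y_\ell=(Y_{\ell1},Y_{\ell2})$ are the orthonormal coordinates
\[
Y_\ell^{\rm n}=(x_\ell Y_{\ell1}+w_\ell Y_{\ell2})/R_\ell,\qquad Y_\ell^{\rm t}=(w_\ell Y_{\ell1}-x_\ell Y_{\ell2})/R_\ell .
\]
For a set $\cT$ and a standard Gaussian vector $g$, let $\wid(\cT)=\E\sup_{Y\in\cT}g\cdot Y$. For a standard Gaussian scalar $g$, let $\varphi(t)=\E(g+t)_+^2$. Since $0<\varphi''\le2$,
\begin{equation}\label{eq:phi}
c\min(t^2,|t|)\le\varphi(t)-\tfrac12-\sqrt{2/\pi}\,t\le t^2 .
\end{equation}
Put $\eta_n=n^{-1/2}\log n$. In estimates, $c$ and $C$ are positive constants that may change from line to line, and $\lesssim$, $\asymp$ hide such constants. We use the law of large numbers for $(w,x)$ without comment. For example, $\|R\|_{20}+\av{R^{-8/5}}\lesssim1$ w.h.p.\ over the first $3n$ rows.

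\section{Technical Proofs}

\subsection{Proof of Theorem \ref{thm:lin}}\label{sec:lin}

Let $\|\xi\|_\infty\le\eps\le1/2$ and $\gamma_\ell=\sqrt{1+\xi_\ell}\in[1-\eps,1+\eps]$. With $W_\ell=(w_\ell,p_\ell)\cdot h$ and $X_\ell=(x_\ell,q_\ell)\cdot m$, the constraints of \eqref{bh} are
\[
W_\ell,X_\ell>0,\qquad \sqrt{W_\ell X_\ell}\ge\gamma_\ell\sqrt{w_\ell x_\ell}.
\]
They are invariant under $(h,m)\mapsto(th,m/t)$ for $t>0$, so the minimizer has $|h|=|m|=:V$. Let $z\in\R^n$ consist of its coordinates other than $h_1,m_1$, and let $r=|z|$.

A \emph{certificate} is a pair $U=(u,v)$ of nonnegative vectors indexed by rows whose \emph{weight} $\lambda=\sqrt{uvwx}$ satisfies $\av\lambda=1$. Set
\[
G(U)=\big(\av{wu},P^\top u/n,\av{xv},Q^\top v/n\big)\in\R^{K+N},\qquad \cN(U)=|G(U)|/\sqrt2 .
\]
With $f=|\sqrt{wu}-\sqrt{xv}|$ we have $\av{wu}+\av{xv}=2+\|f\|_2^2$, and hence
\begin{equation}\label{eq:energy}
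\|f\|_2^2+\frac{|P^\top u|^2+|Q^\top v|^2}{2n^2}\le\cN(U)^2-1 .
\end{equation}
We call $(\cN(U)^2-1)^{1/2}$ the \emph{defect} of $U$. Every $\lambda\ge0$ with $\av\lambda=1$ is the weight of the certificate $(\lambda/w,\lambda/x)$, whose defect is $|\av{\lambda a}|/\sqrt2$.

\begin{lemma}\label{lem:dual}
Every certificate supported on $[L]$ satisfies $V\ge\av{\lambda\gamma}/\cN(U)$. Equality holds for some such certificate $U^\circ$, whose defect $\eta^\circ$ satisfies $r\le3\eta^\circ$. For every weight $\lambda$ supported on $[L]$,
\begin{equation}\label{eq:lin}
V\ge\max_{\ell\le L}\big(\gamma_\ell-\tfrac12a_\ell\cdot z\big)\ge\av{\lambda\gamma}-\tfrac12\av{\lambda a}\cdot z .
\end{equation}
Finally, $V\le1+\eps$ and $r\le\err(\xi)\lesssim r+|V-1|$.
\end{lemma}

\begin{proof}
The point $(1+\eps)(h^\natural,m^\natural)$ is feasible, so $V\le1+\eps$. By the AM--GM and Cauchy--Schwarz inequalities,
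\[
2\av{\lambda\gamma}\le\av{uW+vX}=G(U)\cdot(h,m)\le2V\cN(U).
\]
The point $2(h^\natural,m^\natural)$ is strictly feasible. The KKT conditions therefore give $\mu\ge0$, supported on the active constraints, with $(h,m)=G(\mu X,\mu W)$. Normalizing $(\mu X,\mu W)$ gives a certificate $U^\circ$ for which both inequalities are equalities. Since $(h,m)=VG(U^\circ)/\cN(U^\circ)$, we have $h_1,m_1\ge0$, and \eqref{eq:energy} gives $r\le3\eta^\circ$. It follows that $h_1,m_1\in[V-r,V]$, which gives the bounds on $\err$. Lastly,
$2\gamma_\ell\le W_\ell/w_\ell+X_\ell/x_\ell=h_1+m_1+a_\ell\cdot z\le2V+a_\ell\cdot z$.
\end{proof}

We use Gordon's theorem \cite{Gor} in the following form. Let $\mathsf X_{ij},\mathsf Y_{ij}$ be centered Gaussian arrays with $\E\mathsf X_{ij}\mathsf X_{i'j'}\ge\E\mathsf Y_{ij}\mathsf Y_{i'j'}$, with equality when $i=i'$. Then $\E\min_i\max_j(\mathsf X_{ij}+\psi_{ij})\ge\E\min_i\max_j(\mathsf Y_{ij}+\psi_{ij})$ for all real $\psi_{ij}$. It extends to the bounded index sets below by approximation.

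\begin{lemma}\label{lem:gordon}
(a) Let $G_1,G_2$ be independent standard Gaussian matrices with $j_1,j_2$ columns, and let $j=j_1+j_2$. Let $\cT\ne\emptyset$ be a fixed set of pairs $(u,v)$ with $|u|^2=j_1$ and $|v|^2=j_2$. With probability at least $1-e^{-t^2/2}$,
\[
\inf_{\cT}\big(|G_1^\top u|+|G_2^\top v|\big)\ge j-\wid(\cT)-(t+4)\sqrt j .
\]
(b) Condition on $w,x$. Fix $L'\le3n$, $\kappa\in\R^{L'}$ and $r_1,r_2\ge0$, not both zero, and let $\sigma_\ell^2=r_1^2/w_\ell^2+r_2^2/x_\ell^2$. Suppose $\sum_{\ell\le L'}\varphi(\kappa_\ell/\sigma_\ell)\ge(1+c\eta_n)n$. Then for large $n$, with probability at least $1-e^{-c'\log^2n}$, every $z'=(h',m')\in\R^{k_1}\times\R^{k_2}$ with $|h'|=r_1$, $|m'|=r_2$ satisfies $\max_{\ell\le L'}(\kappa_\ell+a_\ell\cdot z')>0$.
\end{lemma}

\begin{proof}
With independent standard Gaussian scalars $\zeta_i$ and vectors $g_i,g_i'$, compare
\begin{align*}
\mathsf X&=u\cdot G_1h'+v\cdot G_2m'+\zeta_1|u||h'|+\zeta_2|v||m'|,\\
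\mathsf Y&=|h'|\,g_1\cdot u+|m'|\,g_2\cdot v+|u|\,g_1'\cdot h'+|v|\,g_2'\cdot m'.
\end{align*}
The covariance of $\mathsf X$ minus that of $\mathsf Y$ is $(|u||\bar u|-u\cdot\bar u)(|h'||\bar h'|-h'\cdot\bar h')$ plus the same expression for the second block. Gordon's theorem thus applies with either $(u,v)$ or $(h',m')$ as the minimizing variable. If $|u|^2|h'|^2+|v|^2|m'|^2\le\Gamma^2$ on the index set, deleting the terms with $\zeta_i$ changes the expected min--max by at most $2\Gamma$. The remaining min--max is $\Gamma$-Lipschitz in $(G_1,G_2)$, so Gaussian concentration applies.

For (a), minimize over $\cT$ and maximize over unit vectors $h',m'$. Here $\Gamma=\sqrt j$, and $\sqrt{j_i}\,\E|g_i'|\ge j_i-1$.

For (b), minimize over $z'$ and maximize over $(u,v)=(\theta/(\sigma w),\theta/(\sigma x))$ with $\theta\ge0$, $|\theta|\le1$, taking $\psi=\theta\cdot(\kappa/\sigma)$. Here $\Gamma=1$, and $\mathsf Y+\psi\ge\theta\cdot(g+\kappa/\sigma)-|(g_1',g_2')|$, where $g=(r_1g_1/w+r_2g_2/x)/\sigma$ is standard Gaussian. The variance of $|(g+\kappa/\sigma)_+|$ is at most one. So with probability $1-e^{-t^2/2}$,
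\[
\min_{z'}\big|\big((\kappa+a\cdot z')/\sigma\big)_+\big|\ge\Big(\sum_\ell\varphi(\kappa_\ell/\sigma_\ell)-1\Big)^{1/2}-\sqrt n-2-t .
\]
This is positive when $t$ is a small multiple of $\log n$.
\end{proof}

\begin{lemma}\label{lem:hull}
W.h.p.\ the following hold for all $\eta\in[\eta_n,1]$, with absolute constants.
\begin{enumerate}
\item[(a)] The convex hull of the first $\lceil(2+\eta)n\rceil$ vectors $a_\ell$ contains the ball of radius $c\eta$ about $0$.
\item[(b)] Some weight $\lambda^\eta$ supported on $\{\ell\le(2-\eta)n\}$ satisfies $|\av{\lambda^\eta a}|\le C\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L'=(2+\delta')n$ with $\eta_n\le|\delta'|\le1$, and let $r_1^2+r_2^2=1$. Each $1/\sigma_\ell$ lies between $w_\ell$ and $x_\ell$, so $\sum_{\ell\le L'}1/\sigma_\ell\asymp n$. Take every $\kappa_\ell$ equal to $-c\delta'$ if $\delta'>0$, and to $C|\delta'|$ if $\delta'<0$. For suitable constants, \eqref{eq:phi} gives $\sum\varphi(\kappa_\ell/\sigma_\ell)\ge(1+|\delta'|/4)n$.

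Apply Lemma~\ref{lem:gordon}(b) to every $L'$ and to a grid of $(r_1,r_2)$ of mesh $n^{-4}$. W.h.p.\ $\max_{\ell\le3n}|a_\ell|\le n^3$, so passing from the grid to the sphere costs $O(1/n)$. Hence $\min_{|z'|=1}\max_{\ell\le L'}a_\ell\cdot z'$ is at least $c\delta'$ in the first case and at least $-C|\delta'|$ in the second. Both claims follow by separation.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lin}}]
By Lemma~\ref{lem:hull}(a) and \eqref{eq:lin}, $1+\eps\ge V\ge1-\eps+c\min(\delta,1)\,r$. Hence $|V-1|\le\eps$ and $r\lesssim\eps/\min(\delta,1)$. Now use Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:worst}}\label{sec:worst}

From now on the dimensions are comparable. In this section and the next, rows are indexed by $[3n]$. Let $\cD(\eta)$ be the set of certificates with defect at most $\eta$ that are supported on $\{\ell\le(2+\eta)n\}$. We will compare all of these with one reference certificate. We begin with an inequality of Kashin type.

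\begin{lemma}\label{lem:kashin}
W.h.p.\ all $u,v\in\R^{3n}$ satisfy $\|u\|_2\lesssim\|wu\|_1+|P^\top u|/n$ and $\|v\|_2\lesssim\|xv\|_1+|Q^\top v|/n$.
\end{lemma}

\begin{proof}
Let $\cT=\{u:|u|^2=k_1,\ \|wu\|_1\le c_0\|u\|_2\}$. From $|g|\le(|g|-Mw)_++Mw$, entrywise, we get
\[
\wid(\cT)\le\sqrt{nk_1}\,\big(\E_g\|(|g|-Mw)_+\|_2+Mc_0\big).
\]
This is at most $k_1/2$ w.h.p.\ if $M$ is a large constant and then $c_0$ is small. Lemma~\ref{lem:gordon}(a) with one block gives $|P^\top u|\ge k_1/4$ on $\cT$. The claim for $u$ follows by homogeneity, and the proof for $v$ is the same.
\end{proof}

Extend the rows to an infinite sequence, and let $T$ be the first index such that $0$ lies in the convex hull of $a_1,\dots,a_T$. The $a_\ell$ are symmetric and almost surely in general position. By Wendel's theorem \cite{Wen}, $\PP(T\le j)$ is the probability of at least $n$ heads in $j-1$ fair tosses. Thus
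\begin{equation}\label{eq:T}
\PP(T=j)=\binom{j-2}{n-1}2^{1-j},\qquad\text{and}\qquad |T-2n|\le\eta_nn/4\quad\text{w.h.p.}
\end{equation}
We work on the latter event.

For $J\subset\{2,\dots,j-1\}$ with $|J|=n-1$, let $E_{j,J}$ be the event that there are a weight $\lambda^*$ with support $S=J\cup\{1,j\}$ and a unit vector $z^*=(h^*,m^*)\in\R^{k_1}\times\R^{k_2}$ such that
\begin{equation}\label{eq:ref}
\av{\lambda^*a}=0,\qquad a_\ell\cdot z^*=0\ \ (\ell\in J),\qquad a_\ell\cdot z^*>0\ \ (\ell<j,\ \ell\notin J).
\end{equation}
On this event define
\[
U^*=(u^*,v^*)=(\lambda^*/w,\lambda^*/x),\qquad \nu^*_\ell=|U^*_\ell|,\qquad o_\ell=(p_\ell\cdot h^*,q_\ell\cdot m^*),\qquad t_\ell=o_\ell^{\rm n}=\frac{w_\ell x_\ell}{R_\ell}\,a_\ell\cdot z^* .
\]
The pair $U^*_\ell$ has normal component $\nu^*_\ell$ and no tangential component, and $P^\top u^*=0$, $Q^\top v^*=0$. Let $P_\perp,Q_\perp$ be the restrictions of $P,Q$ to the orthogonal complements of $h^*,m^*$, written in orthonormal bases that depend only on $z^*$.

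\begin{lemma}\label{lem:plant}
(a) Up to null sets, the events $E_{j,J}$ partition $\{T=j\}$. The law of the data given $E_{j,J}$ is obtained from unconditioned data by changing the signs of rows $(p_\ell,q_\ell)$, $\ell<j$, in the unique way that makes $E_{j,J}$ hold.

(b) Let $\cG$ be generated by $T,J,w,x,\lambda^*,z^*,o$. Given $\cG$, let $\PP_0$ be the law of two independent standard Gaussian matrices of the sizes of $P_\perp,Q_\perp$, with columns projected orthogonally to $u^*$ and $v^*$ respectively. For every set $\mathcal A$ determined by $\cG$,
\[
\PP\big((P_\perp,Q_\perp)\in\mathcal A\mid\cG\big)\le n^2\,\PP_0(\mathcal A)^{1/2}.
\]
\end{lemma}

\begin{proof}
(a) Suppose $T=j$. The cone $\{z':a_\ell\cdot z'\ge0,\ \ell<j\}$ has nonempty interior, and $a_j\cdot z'<0$ at each of its nonzero points. Its slice $a_j\cdot z'=-1$ is therefore a polytope. The maximum of $a_1\cdot z'$ on the slice is positive and is attained at a vertex with an active set $J\not\ni1$ of size $n-1$. Optimality gives $a_1+\sum_J\mu_\ell a_\ell+\mu_ja_j=0$ with $\mu_J\ge0$. Pairing with the vertex shows that $\mu_j>0$, and general position shows that no coefficient vanishes. So $E_{j,J}$ holds.

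For generic data and fixed $j,J$, exactly one of the $2^{j-1}$ sign changes of the first $j-1$ rows produces $E_{j,J}$. Indeed, the linear dependence on $S$ fixes the signs on $S$, row $1$ then orients $z^*$, and $z^*$ fixes the other signs. Sign changes preserve the law. This proves the description of the conditional law and gives $\PP(E_{j,J})=2^{1-j}$. Comparison with \eqref{eq:T} proves the partition claim.

(b) The sign changes in (a) are determined by the linear dependence on $S$ and by $w,x,o$, and they preserve the form of $\PP_0$. It therefore suffices to treat unconditioned data with $j,J,w,x$ fixed and with $\lambda^*$ of mixed signs.

Let $A$ have rows $a_\ell$, $\ell\in J$, and let $A'$ consist of its first $n-1$ columns. Temporarily normalize $z^*_n=1$ and $\lambda^*_j=1$. Use $Az^*=0$ to replace the last column of $A$ by $z^*$ as a variable, and use $\sum\lambda^*_\ell a_\ell=0$ to replace $a_j$ by $\lambda^*$. The Jacobian is $|\det A'|\,|\det(A^\top,a_1)|$. Up to a function of $z^*$, it equals $\Phi^2|a_1\cdot z^*|$, where $\Phi$ is the determinant of $A$ restricted to $z^{*\perp}$. Given $(\lambda^*,z^*)$, the data thus have the Gaussian density on the linear space defined by the two equations, multiplied by $\Phi^2|a_1\cdot z^*|$ and normalized.

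The equations split into conditions on $o$ and the conditions $P_\perp^\top u^*=0$, $Q_\perp^\top v^*=0$. Given also $o$, the pair $(P_\perp,Q_\perp)$ therefore has density $\Phi^2/\E_0\Phi^2$ with respect to $\PP_0$. The matrix defining $\Phi$ consists of the rows $J$ of $\diag(1/w)P_\perp$ and $\diag(1/x)Q_\perp$, together with one column determined by $\cG$.

Fix $Q_\perp$ and project the $k_1-1$ columns of the first block orthogonally to the other columns. This shows that, under $\PP_0$, $|\Phi|$ is a constant times the absolute determinant of a standard Gaussian matrix of order $k_1-1$. The square of that determinant is a product of independent chi-square variables with $1,\dots,k_1-1$ degrees of freedom. Hence
\[
\E_{P_\perp}\Phi^4=\tfrac12k_1(k_1+1)\,(\E_{P_\perp}\Phi^2)^2\le n^2(\E_{P_\perp}\Phi^2)^2 .
\]
The same bound holds for $Q_\perp$. By Minkowski's inequality,
\[
(\E_0\Phi^4)^{1/2}\le n\big(\E_{Q_\perp}(\E_{P_\perp}\Phi^2)^2\big)^{1/2}\le n\,\E_{P_\perp}(\E_{Q_\perp}\Phi^4)^{1/2}\le n^2\,\E_0\Phi^2 .
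\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:reg}
W.h.p.\ $\|u^*\|_2\asymp\|v^*\|_2\asymp1$ and $\|\nu^*\|_4+\|o\|_{20}\lesssim1$. Moreover, w.h.p., for all $d\in[n^{-1/6},1]$ and $\eta\in[\eta_n,1]$,
\begin{align}
\#\{\ell\in J:\nu^*_\ell\le d\}&\gtrsim dn,& \sum_{\ell\notin J}\varphi(-|t_\ell|/d)&\lesssim dn,\label{eq:r1}\\
\sum_{T\le\ell\le(2+\eta)n}t_\ell^2&\lesssim\eta n,& \sum_{\ell>(2-\eta)n}(\nu^*_\ell)^2&\gtrsim\eta n.\label{eq:r2}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:kashin} and $\av{wu^*}=\av{xv^*}=1$. The others are invariant under sign changes, so by Lemma~\ref{lem:plant}(a) we may fix $T,J$ and use unconditioned data. By monotonicity it suffices to consider dyadic scales $d$ and $\eta$.

We need a fact about a vector $Y$ that is uniform on the sphere $\|Y\|_2=1$ of a subspace of $\R^{3n}$ of dimension at least $cn$. W.h.p.\ $\|Y\|_{20}\lesssim1$. Also, a fixed set of at least $n/3$ indices w.h.p.\ contains $\gtrsim dn$ indices with $|Y_\ell|\le d$, for all $d\in[n^{-1/5},1]$. To see this, write $Y=\Pi g/\|\Pi g\|_2$ with $\Pi$ an orthogonal projection. Gaussian concentration gives $\|\Pi g\|_2\asymp1$ and $\|\Pi g\|_{20}\lesssim1$. The sum $\sum_\ell(1-|(\Pi g)_\ell|/(cd))_+$ over the index set has mean $\gtrsim dn$. Its variance is $\lesssim n/d^2$ by the Gaussian Poincar\'e inequality. Chebyshev's inequality, summed over dyadic $d$, proves the fact.

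Given $Q,w,x$, the vector $u^*_S$ lies in the kernel of $Q_S^\top\diag(w/x)$, which has dimension $k_1+1$. It spans the intersection of this kernel with $\ker P_S^\top$, so it spans a uniformly random line there. The fact applies to $u^*$, and likewise to $v^*$, which bounds $\|\nu^*\|_4$. W.h.p.\ at least $n/3$ indices of $J$ have $x_\ell\ge w_\ell$, and at these $\nu_\ell^*\le\sqrt2|u^*_\ell|$. This proves the first bound in \eqref{eq:r1}.

Similarly, given $Q,w,x$, the vector $P_Jh^*$ spans a uniformly random line in the range of $\diag(w/x)Q_J$. By comparability, all singular values of $P_J$ have order $\sqrt n$ w.h.p. Hence $\|P_Jh^*\|_{20}\asymp\|P_Jh^*\|_2\asymp|h^*|$. A fixed fraction of the entries then have size $\gtrsim|h^*|$, so $\|xP_Jh^*\|_1\asymp|h^*|$. The corresponding statements hold for $Q_Jm^*$. Since $xP_Jh^*=-wQ_Jm^*$, we obtain $|h^*|\asymp|m^*|\asymp1$.

Given $w,x$ and the rows in $J$, the pairs $o_\ell$ with $\ell\notin J$ are independent centered Gaussians, and $t_\ell$ has variance $\asymp1$. This gives $\|o\|_{20}\lesssim1$ and $\E\varphi(-|t_\ell|/d)\lesssim d$. The second bound in \eqref{eq:r1} and the first in \eqref{eq:r2} follow from Chebyshev's inequality.

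Finally, $1=\av{\lambda^*}\le\av{R\nu^*}$ and the moment bounds show that $\nu^*_\ell\ge c$ for at least $cn$ indices. Given $T$, the entries $\nu^*_2,\dots,\nu^*_{T-1}$ are exchangeable, and at least $\eta n/2$ of their indices exceed $(2-\eta)n$. Chebyshev's inequality for the hypergeometric law gives the last bound.
\end{proof}

For a certificate $U$ write $\nu=U^{\rm n}\ge0$, $\tau=U^{\rm t}$ and $\rho=\|\lambda-\lambda^*\|_1$. The next lemma bounds $\rho$ from both sides.

\begin{lemma}\label{lem:cube}
There is a constant $\eta_0>0$ such that w.h.p.\ the following hold for all $\eta\in[\eta_n,\eta_0]$ and $U\in\cD(\eta)$.
\begin{enumerate}
\item[(a)] $\rho\lesssim\eta^{1/3}$ and $\|\tau\|_{20/19}\lesssim\eta$.
\item[(b)] If $U_\ell=0$ for all $\ell>(2-\kappa)n$, where $\eta_n\le\kappa\le\eta^{1/3}$, then $\kappa\lesssim\eta^{2/3}(\rho+\eta^{2/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
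It suffices to treat dyadic $\eta$. Put $d=\eta^{1/3}$.

\emph{Step 1: deterministic estimates.} By \eqref{eq:energy}, $\|f\|_2\le\eta$. Since $|wu-\lambda|=f\sqrt{wu}$ and $\av{wu}\le3$, and similarly for $v$,
\begin{equation}\label{eq:basic}
\|wu-\lambda\|_1,\quad\|xv-\lambda\|_1,\quad|P^\top u|/n,\quad|Q^\top v|/n,\quad|\av{U\cdot o}|\quad\text{are all at most }2\eta .
\end{equation}
Let $D_\ell=|U_\ell-U_\ell^*|$. Lemma~\ref{lem:kashin} gives $\|D\|_2\lesssim\rho+\eta$. We have both $|\tau|\le D$ and
$|\tau|=f(\sqrt{wu}+\sqrt{xv})/R\le f\sqrt{2(\nu^*+D)/R}$. Therefore
\[
|\tau|\lesssim f(\nu^*)^{1/2}R^{-1/2}+f^{4/5}D^{3/5}R^{-2/5}.
\]
Apply H\"older's inequality with reciprocal exponents $(\frac12,\frac18,\frac5{16})$ to the first term and $(\frac25,\frac3{10},\frac14)$ to the second. Using $\av{R^{-8/5}}\lesssim1$, we get
\begin{equation}\label{eq:tau}
\|\tau\|_{20/19}\lesssim\eta+\eta^{4/5}(\rho+\eta)^{3/5}\lesssim d^3+d^2\rho .
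\end{equation}
So the first claim of (a) implies the second. If $\rho\le d^2$, then (a) holds, and in the setting of (b) the last bound of \eqref{eq:r2} gives $\kappa\lesssim\|D\|_2^2\lesssim d^4$. We may thus assume $\rho\ge d^2$.

Let $\Delta=(\Delta_u,\Delta_v)=(u-\beta_1u^*,v-\beta_2v^*)$, where $\Delta_u\perp u^*$ and $\Delta_v\perp v^*$. Both $|\beta_1-1|$ and $\|\Delta_u\|_2$ are $\lesssim\|D\|_2\lesssim\rho$. By \eqref{eq:basic} we also have $|\beta_1-1|\le\|w\Delta_u\|_1+2\eta$, so
\[
\rho\le\|w\Delta_u\|_1+|\beta_1-1|+2\eta\lesssim\|\Delta_u\|_2+\eta .
\]
The same holds for $v$. As $\eta\le d\rho$ and $\eta_0$ is small,
\begin{equation}\label{eq:Delta}
\|\Delta_u\|_2\asymp\|\Delta_v\|_2\asymp\rho,\qquad|\beta_1-1|+|\beta_2-1|\lesssim\rho .
\end{equation}
Choose $\alpha_1,\alpha_2\asymp1$ so that the two blocks of $Z=(\alpha_1\Delta_u,\alpha_2\Delta_v)/\rho$ have squared Euclidean norms $k_1-1$ and $k_2-1$. Let
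\[
F=\{1\}\cup\{\ell:(2-d)n<\ell\le(2+\eta)n\},\qquad H=\av{\one_F|Z|^2}.
\]
The set $F$ has size $O(dn)$ and contains all rows from $T$ to $(2+\eta)n$.

\emph{Step 2: a width bound.} Call a certificate a \emph{candidate} if it is supported on $\{\ell\le(2+\eta)n\}$ and satisfies $\rho\ge d^2$, $|\av{U\cdot o}|\le2\eta$, \eqref{eq:tau} and \eqref{eq:Delta}. The set of candidates is determined by $\cG$. Divide it into polynomially many cells, in each of which $\alpha_1,\alpha_2,\rho,H$ vary by at most $n^{-2}$. Replacing these parameters by fixed values from the cell changes $Z$ by $O(1/n)$ in $\|\cdot\|_2$. We do so, and absorb the resulting errors in terms of order $d$.

Let $J_0=\{\ell\in J:\nu^*_\ell\le c_0\rho\}$, where $c_0$ is a small constant. We claim that the set $\cT$ of vectors $Z$ arising from a cell satisfies
\begin{equation}\label{eq:width}
\frac{\wid(\cT)}n\le1-\frac H8-\frac{|J_0|}{8n}+C\Big(d+\frac{d^2}\rho\Big).
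\end{equation}

Write $(\alpha_1x_\ell,\alpha_2w_\ell)/R_\ell=\omega_\ell e_\ell$, with $|e_\ell|=1$ and $\omega_\ell\asymp1$, and let $e'_\ell$ be a unit vector orthogonal to $e_\ell$. Then
\begin{equation}\label{eq:frame}
\zeta:=e\cdot Z=\frac{\omega\Delta^{\rm n}+O(|\Delta^{\rm t}|)}\rho,\qquad e'\cdot Z=\frac{\omega'\Delta^{\rm t}}\rho,\qquad\Delta^{\rm t}=\tau-(\beta_1-\beta_2)\frac{\lambda^*}R,
\end{equation}
where the $\omega'_\ell$ are bounded and fixed within the cell. Write the Gaussian pair in row $\ell$ as $g_\ell e_\ell+g'_\ell e'_\ell$. On $F$, its inner product with $Z_\ell$ is at most $g_\ell^2+g_\ell'^2+|Z_\ell|^2/4$. These rows contribute at most $Cd+H/4$ to $\wid(\cT)/n$.

Off $F$, the terms $g'\,(e'\cdot Z)$ contribute at most
\[
C\,\E\|g'\|_{20}\,\frac{d^3+d^2\rho}\rho+C\,\E\big|\av{\one_{F^c}\,g'\omega'\lambda^*/R}\big|\lesssim d+n^{-1/2}\lesssim d,
\]
by \eqref{eq:tau}, \eqref{eq:Delta} and $\lambda^*/R\le\nu^*$.

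It remains to bound $g\zeta$ off $F$. Let $I=\{\ell\le(2+\eta)n\}\setminus(F\cup J)$. On $I$ we have $t_\ell>0$ and $\nu^*_\ell=0$. We use
\[
g\zeta\le\tfrac12\theta^2+\tfrac12|Z|^2+(g-\theta)\zeta,\qquad
\theta=\begin{cases}g&\text{on }J\setminus J_0,\\ g_+&\text{on }J_0,\\ (g-t/d)_+&\text{on }I.\end{cases}
\]
By \eqref{eq:r1}, the first two terms contribute at most $\frac12-|J_0|/(4n)+Cd$ and $(1-H)/2$. By \eqref{eq:frame} and $\nu\ge0$,
\[
(g-\theta)\zeta\le C|g|\Big(c_0+\frac{|\tau|}\rho\Big)\ \text{ on }J_0,\qquad(g-\theta)\zeta\le\frac{Ct\nu}{d\rho}+\frac{C|g||\tau|}\rho\ \text{ on }I .
\]
The terms containing $\tau$ contribute $O(d)$, as before. The term containing $c_0$ contributes at most $|J_0|/(8n)$ when $c_0$ is small.

To bound the remaining term, note that $U\cdot o=t\nu+\tau o^{\rm t}$ and that $t_\ell\nu_\ell\ge0$ for $\ell<T$. Thus
\[
\av{\one_It\nu}\le2\eta+\|\tau\|_{20/19}\|o\|_{20}+\av{\one_{\ell\ge T}|t|\nu}\lesssim d^3+d^2\rho+d^{3/2}\rho\sqrt H .
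\]
Here we used $\nu\lesssim\rho|Z|+\nu^*$, the first bound in \eqref{eq:r2}, and $|t_T|\nu_T^*/n\lesssim n^{1/20+1/4-1}\le\eta$. After division by $d\rho$, this term contributes at most $C(d^2/\rho+d+\sqrt{dH})\le H/8+C'(d+d^2/\rho)$. Adding the contributions proves \eqref{eq:width}.

\emph{Step 3: comparison.} The blocks $Z_u,Z_v$ of $Z$ are orthogonal to $u^*,v^*$. Under $\PP_0$, Lemma~\ref{lem:gordon}(a) therefore gives
\[
|P_\perp^\top Z_u|+|Q_\perp^\top Z_v|\ge n-\wid(\cT)-Cdn
\]
throughout a cell, except with probability $e^{-d^2n/2}$. Since $d^2n\ge n^{2/3}$, Lemma~\ref{lem:plant}(b) shows that this holds w.h.p.\ under the true law, for all cells and all dyadic $\eta$.

For $U\in\cD(\eta)$ we have $P_\perp^\top\Delta_u=P_\perp^\top u$ and $Q_\perp^\top\Delta_v=Q_\perp^\top v$. By \eqref{eq:basic}, the left side is then $\lesssim n\eta/\rho\le dn$. With \eqref{eq:width} this yields
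\[
H+|J_0|/n\lesssim d+d^2/\rho .
\]
If $\rho\ge d$, then $|J_0|/n\gtrsim\rho$ by \eqref{eq:r1}. Hence $\rho\lesssim d$ in all cases, which proves (a). It follows that $H\lesssim d^2/\rho$, that is, $\av{\one_F|\Delta|^2}\lesssim d^2\rho$. In the setting of (b), every $\ell>(2-\kappa)n$ in the support of $\nu^*$ lies in $F$, and $|\Delta_\ell|\ge\nu_\ell^*/2$ there because $\beta_1,\beta_2\ge1/2$. The last bound in \eqref{eq:r2} now gives $\kappa\lesssim d^2\rho$.
\end{proof}

We next convert information about certificates into information about the error. The following lemma also serves for random noise.

\begin{lemma}\label{lem:transfer}
Assume the conclusions of Lemmas~\ref{lem:hull} and \ref{lem:cube}. Let $|\delta|\le1$, $\eps\le1/2$, $\beta\in\{\frac13,\frac12\}$ and $\es=\max(|\delta|,\eps^{1/(2-\beta)})\ge\eta_n\log n$. Let $\|\xi\|_\infty\le\eps$, with $\xi$ extended to $[3n]$. Suppose that for some number $\bar\gamma$,
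\begin{equation}\label{eq:hyp}
|\av{\lambda\gamma}-\bar\gamma|\lesssim\eps\eta^\beta\qquad\text{for all }\eta\ge\eta_n\text{ and }U\in\cD(\eta).
\end{equation}
Then
\[
V\le\bar\gamma+C\eps\es^\beta,\qquad\err(\xi)\lesssim\delta_-+\eps\es^{\beta-1},\qquad r\ge c\delta_--C\eps\es^{\beta-1}.
\]
\end{lemma}

\begin{proof}
The weight $\lambda'=\lambda^{\es}$ of Lemma~\ref{lem:hull} is supported on $[L]$, and its certificate $U'$ lies in $\cD(C\es)$. The optimal certificate $U^\circ$, with weight $\lambda^\circ$, lies in $\cD(\eta^\circ+\es)$. Lemma~\ref{lem:dual} gives $\cN(U^\circ)\le\cN(U')\av{\lambda^\circ\gamma}/\av{\lambda'\gamma}\lesssim1$. By \eqref{eq:hyp},
\[
(\eta^\circ)^2\lesssim\es^2+\eps(\eta^\circ+\es)^\beta .
\]
Since $\eps\le\es^{2-\beta}$, we get $r\le3\eta^\circ\lesssim\es$. Hence $V\le\av{\lambda^\circ\gamma}\le\bar\gamma+C\eps\es^\beta$, which is the first claim.

Inequality \eqref{eq:lin} for $\lambda'$ gives $V\ge1-\eps-Cr$, so $\err(\xi)\lesssim r+\eps$. The second claim therefore follows from $r\lesssim\es$, unless $\es=\delta$. In that case Lemma~\ref{lem:hull}(a) gives a weight $\lambda$ on $[L]$ with $|\av{\lambda a}|\le c\delta$ and $\av{\lambda a}\cdot z=-c\delta r$. Then \eqref{eq:lin}, \eqref{eq:hyp} and the first claim give $\delta r\lesssim\eps\delta^\beta$, as required.

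The third claim is trivial unless $\es=\delta_-$. Let $c_1$ be a small constant and $\kappa=\min(\delta_-,\sqrt{c_1})$. If $\eta^\circ\le c_1\kappa$, then both parts of Lemma~\ref{lem:cube} apply to $U^\circ$ with $\eta=c_1\kappa$. They give $\kappa\le Cc_1\kappa$, which is false for small $c_1$. So $\eta^\circ\gtrsim\delta_-$, and
\[
\bar\gamma-C\eps\es^\beta-C\es r\le V=\frac{\av{\lambda^\circ\gamma}}{\cN(U^\circ)}\le\bar\gamma+C\eps\es^\beta-c\delta_-^2 .
\]
The left inequality is \eqref{eq:lin} for $\lambda'$. Rearranging proves the claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:worst}}]
For every $\xi$ with $\|\xi\|_\infty\le\eps$ we have $|\av{(\lambda-\lambda^*)\gamma}|\le\eps\rho$. By Lemma~\ref{lem:cube}(a), and by $\rho\le2$ when $\eta>\eta_0$, condition \eqref{eq:hyp} holds with $\beta=1/3$ and $\bar\gamma=\av{\lambda^*\gamma}$. Lemma~\ref{lem:transfer} gives the upper bound. By its third claim, the lower bound follows once we find noise with $\err(\xi)\gtrsim\eps\es^{-2/3}$.

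Let $\eta=M\es$, where $M$ is a large constant, and suppose first that $\eta$ is below a small constant. The certificate of $\lambda^\eta$ lies in $\cD(C\eta)$ and vanishes beyond row $(2-\eta)n$. Lemma~\ref{lem:cube}(b) with $\kappa=\eta$ gives $\|\lambda^\eta-\lambda^*\|_1\ge c\eta^{1/3}$, with $c$ independent of $M$. Define the noise by
\[
\sqrt{1+\xi_\ell}=1+\frac\eps3\,\sign(\lambda^\eta_\ell-\lambda^*_\ell).
\]
Then $\|\xi\|_\infty\le\eps$ and $\av{\lambda^\eta\gamma}\ge\bar\gamma+c\eps\eta^{1/3}$. By \eqref{eq:lin} and the first claim of Lemma~\ref{lem:transfer},
\[
C\eta r\ge\av{\lambda^\eta\gamma}-V\ge\eps\,(cM^{1/3}-C)\,\es^{1/3}.
\]
For $M$ large this gives $\err(\xi)\ge r\gtrsim\eps\es^{-2/3}$.

In the remaining case $\es\asymp1$, and we need error $\gtrsim\eps$. The minimizer for $\xi\equiv\eps$ is $\sqrt{1+\eps}$ times the minimizer for $\xi=0$. Either $\err(0)\ge1/2$, or these two minimizers are at distance $\gtrsim\eps$. In both cases one of the two noise vectors suffices.
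\end{proof}

\subsection{Proof of Theorem \ref{thm:rand}}\label{sec:rand}

Generate independent noise on all $3n$ rows. Put $\bar\gamma=\E\gamma_1$ and $\chi=(\gamma-\bar\gamma)/\eps$. The $\chi_\ell$ are independent, centered and bounded by $2$. Their variance is bounded below uniformly in $\eps\le1/2$, so $\PP(\chi_\ell\le-c)\ge c$.

\begin{lemma}\label{lem:rand}
(a) W.h.p.\ $|\av{\lambda\chi}|\lesssim\sqrt\eta$ for all $\eta\ge\eta_n$ and $U\in\cD(\eta)$.

(b) Fix $\eta$ with $C\max(|\delta|,\eta_n)\le\eta\le1$, where $C$ is large. W.h.p.\ $\max_{\ell\le L}(\sqrt\eta\,\chi_\ell+a_\ell\cdot z')\ge c\eta$ for all $|z'|\le1$.
\end{lemma}

\begin{proof}
(a) It suffices to treat dyadic $\eta\le\eta_0$ and to bound $\av{\lambda\chi}$ from above, since the argument also applies to $-\chi$. We have $wu=\nu wx/R+\tau w^2/R$. By \eqref{eq:basic} and Lemmas~\ref{lem:kashin} and \ref{lem:cube}, every $U\in\cD(\eta)$ therefore satisfies
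\[
\|u\|_2\asymp\|v\|_2\asymp1,\qquad\|\tau\|_{20/19}\lesssim\eta,\qquad\|\lambda-\nu wx/R\|_1\lesssim\eta .
\]
Consider all certificates supported on $\{\ell\le(2+\eta)n\}$ that have these properties and satisfy $\av{\lambda\chi}\ge M\sqrt\eta$. This set depends only on $w,x,\chi$. Rescale each to $Z=(\alpha_1u,\alpha_2v)$, with squared block norms $k_1,k_2$, and divide into cells according to $(\alpha_1,\alpha_2)$.

With $e,e',\omega,g,g'$ as in Lemma~\ref{lem:cube}, we have $e\cdot Z=\omega\nu+O(|\tau|)$ and $e'\cdot Z=O(|\tau|)$. Let $\kappa=\sqrt\eta\,\chi wx/(R\omega)$ and $\theta=(g+\kappa)_+$. Since $g-\theta\le-\kappa$ and $\nu\ge0$,
\[
(ge+g'e')\cdot Z\le\tfrac12\theta^2+\tfrac12|Z|^2-\kappa\omega\nu+C(|g|+|g'|+R)|\tau| .
\]
By Hoeffding's inequality, w.h.p.\ $\sum_{\ell\le(2+\eta)n}\kappa_\ell\lesssim\sqrt\eta\,\eta_nn$ in every cell. Then \eqref{eq:phi} gives $\sum_{\ell\le(2+\eta)n}\E_g\theta_\ell^2\le(1+C\eta)n$. Also $\av{\kappa\omega\nu}\ge(M-C)\eta$. So each nonempty cell has width at most $(1-(M-C)\eta)n$.

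Lemma~\ref{lem:gordon}(a) with $t=\eta\sqrt n\ge\log n$ shows that w.h.p.\ $|P^\top Z_u|+|Q^\top Z_v|\ge(M-C)\eta n$ in all cells and at all dyadic scales. For large $M$ this is incompatible with \eqref{eq:basic}.

(b) Let $\kappa_\ell=\sqrt\eta\,\chi_\ell-c_1\eta$, and first let $r_1^2+r_2^2=1$ in Lemma~\ref{lem:gordon}(b). W.h.p.\ a fixed fraction of the rows in $[L]$ have $\chi_\ell\le-c$ and $w_\ell,x_\ell\ge1$. On these rows $|\kappa_\ell|/\sigma_\ell\ge c\sqrt\eta$. By Hoeffding's inequality, outside an event of probability $e^{-c\log^2n}$,
\[
\sum_{\ell\le L}\Big[\sqrt{2/\pi}\,\frac{\kappa_\ell}{\sigma_\ell}+c\min\Big(\frac{\kappa_\ell^2}{\sigma_\ell^2},\frac{|\kappa_\ell|}{\sigma_\ell}\Big)\Big]\ge(c'\eta-Cc_1\eta-C\sqrt\eta\,\eta_n)n\ge\frac{c'}2\eta n,
\]
provided $c_1$ is small. If $(r_1,r_2)$ is multiplied by $t\in(0,1]$, the left side becomes at least $1/t$ times its former value. Since $\eta\ge C|\delta|$, \eqref{eq:phi} gives $\sum_{\ell\le L}\varphi(\kappa_\ell/\sigma_\ell)\ge(1+c'\eta/4)n$. Apply Lemma~\ref{lem:gordon}(b) at the nonzero points of a grid of mesh $n^{-4}$ in the quarter disc, and pass to all $|z'|\le1$ as in Lemma~\ref{lem:hull}.
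\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:rand}}]
Lemma~\ref{lem:rand}(a) is \eqref{eq:hyp} with $\beta=1/2$. By Lemma~\ref{lem:transfer}, it remains to prove $r\gtrsim\eps/\sqrt{\es}$. Let $\eta=M\es$ with $M$ a large constant; then $\eta\le1$ if the constant in the theorem is small. Suppose $r\le2\eps/\sqrt\eta$. Lemma~\ref{lem:rand}(b) with $z'=-\sqrt\eta\,z/(2\eps)$, together with \eqref{eq:lin}, gives $V\ge\bar\gamma+c\eps\sqrt\eta$. For large $M$ this contradicts $V\le\bar\gamma+C\eps\sqrt{\es}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rbh}}\label{sec:rbh}

In this section rows are indexed by $[L]$. Eliminating $e$ turns \eqref{rbh} into the minimization, over $\{W>0\}$, of the strictly convex function
\[
|h|^2+|m|^2+\Lambda\sum_{\ell\notin\mathcal O}\Big(\frac{w_\ell x_\ell}{W_\ell}-X_\ell\Big)_++\Lambda\sum_{\ell\in\mathcal O}\Big(\frac{w_\ell x_\ell}{W_\ell}+X_\ell\Big)_+ .
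\]
The ratios $\pi_\ell=x_\ell/w_\ell$ are independent absolute values of Cauchy variables. The maximum of $k$ of them has order $k$ in probability, and the sum of their squares is $O(k^2)$ in probability.

\begin{proof}[{\bf Proof of Theorem \ref{thm:rbh}}]
(a) The point $(\alpha h^\natural,m^\natural/\alpha)$, $\alpha>0$, is the minimizer if there are $\mu_\ell\in[0,1]$, $\ell\notin\mathcal O$, such that
\begin{equation}\label{eq:kkt}
\sum_{\ell\notin\mathcal O}\mu_\ell x_\ell a_\ell=\sum_{\ell\in\mathcal O}(-\pi_\ell p_\ell,q_\ell),\qquad2\alpha^3=\Lambda(M+M_0),\qquad\frac2\alpha=\Lambda(M-M_0),
\end{equation}
where $M=\sum_{\ell\notin\mathcal O}\mu_\ell x_\ell$ and $M_0=\sum_{\ell\in\mathcal O}x_\ell$. In probability, the right side of the first equation has norm $O(|\mathcal O|\sqrt n)=o(L)$, and $M_0=o(L)$.

Choose disjoint sets $I_1,I_2\subset[L]\setminus\mathcal O$, each of size at least $cL$, on which $w_\ell,x_\ell\in[1,2]$. Given $w,x$, the corresponding $a_\ell$ are independent Gaussians with covariance eigenvalues in $[1/4,1]$. Symmetrization, contraction and Gaussian concentration give, w.h.p.,
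\[
\min_{|z'|=1}\sum_{\ell\in I_i}x_\ell(a_\ell\cdot z')_+\ge cL-C\sqrt{nL}\ge c_2L,
\]
if $C_1$ is large. So each set $\{\sum_{I_i}\mu_\ell x_\ell a_\ell:0\le\mu\le1\}$ contains the ball of radius $c_2L$ about $0$. By scaling, the first equation of \eqref{eq:kkt} has a solution $\mu^1\ge0$ whose entries are uniformly $o(1)$.

Represent a vector of length $c_2L$ using $I_1$, and its negative using $I_2$. This gives a solution $0\le\mu^0\le1$ of the homogeneous equation. The matrix with rows $x_\ell a_\ell$, $\ell\in I_1$, has norm $O(\sqrt L)$ w.h.p., so $\sum\mu^0_\ell x_\ell\ge|\mu^0|^2\ge c_3L$ for an absolute constant $c_3>0$.

Along $\mu=\mu^1+t\mu^0$, $0\le t\le1/2$, the number $M$ takes every value in $[c_3L/8,c_3L/2]$. Let $C_0=8/c_3$, so that $2/\Lambda=c_3L/4$. Some such value of $M$ satisfies $(M+M_0)(M-M_0)^3=(2/\Lambda)^4$. Define $\alpha$ by the third equation of \eqref{eq:kkt}. The second equation then holds too.

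(b) Suppose that for some $\Lambda>0$ the matrix $hm^\top$ is a positive multiple of $h^\natural m^{\natural\top}$. Since $W>0$, both $h$ and $m$ are positive multiples of their targets. The penalty of each $\ell\in\mathcal O$ is then positive and differentiable at $(h,m)$. Stationarity in $h_2,\dots,h_K$ gives
\[
Y:=\sum_{\ell\in\mathcal O}\pi_\ell p_\ell=-\sum_{\ell\notin\mathcal O}\mu_\ell\pi_\ell p_\ell\qquad\text{for some }0\le\mu\le1 .
\]
This condition does not involve $\Lambda$. Since $L=O(k_1)$, there is a constant $C$ such that w.h.p.\ at most $k_1/2$ indices have $\pi_\ell>C$. Let $\Pi$ project orthogonally to all $p_\ell$ with $\ell\notin\mathcal O$ and $\pi_\ell>C$. The condition implies $|\Pi Y|\le C\sqrt L\,\|P\|_{\rm op}$, which is $O(L)$ w.h.p.

In both cases of the theorem, $\mathcal O$ is independent of $P$ given $w,x$. Given $w,x,\mathcal O$ and $\Pi$, the vector $\Pi Y$ is Gaussian with variance $\sum_{\mathcal O}\pi_\ell^2$ in at least $k_1/2$ orthogonal directions. So $|\Pi Y|\gtrsim\sqrt{k_1}\max_{\mathcal O}\pi_\ell$ w.h.p. In both cases $\max_{\mathcal O}\pi_\ell/\sqrt L\to\infty$ in probability. Hence $|\Pi Y|/L\to\infty$ in probability, and w.h.p.\ the condition fails.
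\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} A. Aghasi, A. Ahmed, P. Hand and B. Joshi. BranchHull: Convex bilinear inversion from the entrywise product of signals with known signs. arXiv:1702.04342, 2017.

\bibitem{L1BH} A. Aghasi, A. Ahmed, P. Hand and B. Joshi. Bilinear compressed sensing under known signs via convex programming. arXiv:1906.11636, 2019.

\bibitem{Bah} S. Bahmani. Estimation from nonlinear observations via convex programming with application to bilinear regression. arXiv:1806.07307, 2018.

\bibitem{DMM} D. L. Donoho, A. Maleki and A. Montanari. The noise-sensitivity phase transition in compressed sensing. arXiv:1004.1218, 2010.

\bibitem{OTH} S. Oymak, C. Thrampoulidis and B. Hassibi. Simple bounds for noisy linear inverse problems with exact side information. arXiv:1312.0641, 2013.

\bibitem{RMS} M. Ramezanali, P. P. Mitra and A. M. Sengupta. Critical behavior and universality classes for an algorithmic phase transition in sparse reconstruction. arXiv:1509.08995, 2015.

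\bibitem{Wen} J. G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11:109--111, 1962.

\bibitem{Gor} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.

\bibitem{Akh} D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356, 2024.

\bibitem{MS} J. H. May and R. L. Smith. Random polytopes: their definition, generation and aggregate properties. \emph{Math. Programming}, 24:39--54, 1982.

\bibitem{CFM} M. Celentano, Z. Fan and S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. \emph{Ann. Statist.}, 51:519--546, 2023.

\end{thebibliography}
\end{document}
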